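\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\HAck}{\mathbf{F}_{\omega^{\omega}}}
\newcommand{\at}[1]{\mathit{#1}}
\newcommand{\nt}{\mathit{not}\;}
\newcommand{\ifr}{\mathrel{:\!-}}
\newcommand{\stmt}[1]{\bigskip\noindent\textbf{#1}}
\newcommand{\pf}{\medskip\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\bigskip}

\begin{document}

\title{Splicing a Hybrid ASP Program:\\ A Decidability Dichotomy for Shift-Invariant Time Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid ASP lets rules consult outside sources, and its splitting theorems yield an algorithm for programs whose times lie on a grid $k\cdot\Delta t$. This paper removes the grid. We consider finite programs over real time, with finitely many other parameter values and finitely many initial positions at rational times, and we ask whether a given atom occurs in some answer set. If times are compared by rational difference constraints, this problem is decidable and complete for the hyper-Ackermannian class $\HAck$. Arity, recursion and negation are unrestricted, and answer sets may be Zeno, non-well-ordered or uncountable. Moreover, if rules may use first-order conditions built from difference constraints and a shift-invariant relation $R$ on the reals, then the problem is decidable if and only if $R$ is itself a difference constraint. Nothing else is assumed about $R$. The main tool for decidability is a Splicing Theorem, which joins the bottom of one splitting to the top of another.
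\end{abstract}

\bigskip
Splitting \cite{LT} reduces the search for an answer set to the same search in smaller programs. Brik \cite{Brik} carried it over to Hybrid ASP \cite{BR}, whose rules create new time points and consult outside sources. He used it to justify an algorithm that builds an answer set one time step after another. That algorithm assumes that all times have the form $k\cdot\Delta t$. It also leaves open the question that a planning or diagnosis system has to answer: can the choices be made so that a given atom is ever derived? For arbitrary outside sources this is clearly undecidable.

This paper determines which shift-invariant sources keep the question decidable in real time, for finite programs with finitely many other parameter values and a finite rational initial condition. A source is shift-invariant if its answer does not depend on where the time axis starts. With rational difference constraints the question is $\HAck$-complete (Theorem~2). First-order access to any other shift-invariant relation makes it undecidable (Theorem~4), and so does an infinite set of parameter values with equality tests (Theorem~5). We also determine how much is lost by using a grid (Theorem~3).

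We know of no earlier decidability result for Hybrid ASP in real time. The closest results for other formalisms are negative or restrict the models. DatalogMTL with stable negation is undecidable over the rationals, even for propositional programs that propagate only forward in time \cite{WTCK}. Difference logic over the reals is undecidable with one unary predicate \cite{BFV}, although its Bernays--Sch\"onfinkel--Ramsey fragment with bounded constraints is decidable \cite{Voigt}. Future metric temporal logic and one-clock alternating automata are decidable over finite timed words \cite{OW,LW}. From these last two papers we take the idea of ordering fractional parts and applying Higman's Lemma. Here it has to cope with minimality, with rules relating many times, and with infinitely many positions in a bounded interval. For timed automata, particular extensions such as irrational constants \cite{Miller} and additive constraints \cite{BD} are known to be undecidable. Theorem~4 covers all shift-invariant relations, including nonmeasurable ones. Its proof adapts two ideas from model theory: studying a definable set through its translates \cite{Simon}, and replacing tuples of parameters by unary predicates \cite{BL}.

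Section~1 reviews Hybrid ASP and states the problem. Section~2 proves the Splicing Theorem, and Section~3 applies it to difference constraints. Section~4 proves the dichotomy. A brief conclusion ends the paper.

\section{Review of Hybrid ASP and of Fast-Growing Complexity}

We follow \cite{BR,Brik}. Let $At$ be a finite set of atoms and $D$ a nonempty set of \emph{parameter values}. The \emph{generalized positions} are the pairs $\p=(t,d)$ in $S=\R_{\geq0}\times D$, and $t$ is the \emph{time} of $\p$. A \emph{block} $B$ is a list of atoms and of atoms preceded by $\mathit{not}$. The two sets of atoms are denoted by $B^{+}$ and $B^{-}$. \emph{Advancing} and \emph{stationary} rules have, respectively, the forms
\[
a\ifr B_{1};\dots;B_{n}:A,O\qquad\text{and}\qquad a\ifr B_{1};\dots;B_{n}:H,O .
\]
In both cases $O\subseteq S^{n}$ consists of tuples with strictly increasing times, so the future does not affect the past. The advancing algorithm $A$ maps a tuple in $O$ to a set of positions later than $\p_{n}$. The boolean algorithm $H$ maps it to true or false. Classical negation can be eliminated by new atoms in the usual way, and we omit it.

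Let $J\subseteq S$ be an \emph{initial condition}. For $M\subseteq At\times S$ let $GP_{J}(M)$ consist of $J$ and the positions occurring in $M$. Unfolding the reduct of \cite{Brik} gives the following definition. $M$ is an \emph{answer set} if it is the least set $N\subseteq At\times S$ with this property: whenever a rule with head $a$ and a tuple $(\p_{1},\dots,\p_{n})\in O$ satisfy
\[
\p_{i}\in GP_{J}(N),\qquad B_{i}^{+}\times\{\p_{i}\}\subseteq N,\qquad(B_{i}^{-}\times\{\p_{i}\})\cap M=\emptyset\qquad(i=1,\dots,n),
\]
then
\begin{itemize}
\item $(a,\p_{n})\in N$, if the rule is stationary and $H(\p_{1},\dots,\p_{n})$ is true;
\item $(a,\mathbf{q})\in N$ for all $\mathbf{q}\in A(\p_{1},\dots,\p_{n})\cap GP_{J}(M)$, if the rule is advancing.
\end{itemize}
That is, an advancing rule offers positions but does not impose them. This is the freedom exercised by the advancing selector of \cite{Brik}, and our decidability result rests on it.

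A relation $R\subseteq\R^{k}$ is \emph{shift-invariant} if it is preserved by adding the same real number to all coordinates. A \emph{difference constraint} is a finite Boolean combination of inequalities $t_{i}-t_{j}\leq c$ with $c\in\Q$, or the relation that it defines. Punctual constraints $t_{i}-t_{j}=c$ are included.

The \emph{relation} of a stationary rule is the set of tuples in $O$ on which $H$ is true. The relation of an advancing rule is the set of all $(\p_{1},\dots,\p_{n},\mathbf{q})$ with $(\p_{1},\dots,\p_{n})\in O$ and $\mathbf{q}\in A(\p_{1},\dots,\p_{n})$. A \emph{difference program} consists of a finite set $D$, a finite initial condition with rational times, and finitely many rules. For each rule and each choice of parameter values, the relation of the rule is given by a difference constraint on the (nonnegative, increasing) times. An \emph{$R$-program} is defined in the same way, except that the constraints are first-order formulas without parameters in the structure
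\[
\mathfrak{R}=\bigl(\R,\;<,\;(t\mapsto t+c)_{c\in\Q},\;R\bigr).
\]
\emph{Brave reasoning} is the problem of deciding, for a program and an atom $g$, whether $g$ occurs at some position in some answer set.

We will use the fast-growing function $F_{\omega^{\omega}}$. The class $\HAck$ consists of the problems solvable in time $F_{\omega^{\omega}}(q(n))$ for some multiply recursive $q$. It does not change if a primitive recursive function is applied to this time bound, and its complete problems are not multiply recursive \cite{Schmitz}. We need three known results.

\begin{itemize}
\item[(F1)] A sequence $u_{0},u_{1},\dots$ of words over a finite alphabet $\Lambda$ is \emph{bad} if no word is a scattered subword of a later one. A bad sequence with $|u_{i}|\leq c(i+1)$ has length at most $F_{\omega^{\omega}}(q(|\Lambda|+c))$, for a fixed multiply recursive $q$ \cite{SS,Schmitz}.
\item[(F2)] A \emph{lossy channel system} is a finite automaton whose transitions append a letter to a queue or read a letter from its front. Letters may vanish from the queue at any moment. Reachability of a given state from the initial state and the empty queue is $\HAck$-complete \cite{CS,Schmitz}.
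\item[(F3)] Satisfiability of a first-order sentence in a countable linear order with unary predicates is decidable in primitive recursive time \cite{Rabin}.
\end{itemize}

\section{The Splicing Theorem for Hybrid ASP}

We first replace the definition of an answer set by conditions that are local in time.

A \emph{clause} over a finite set $\Gamma$ of atoms has time variables $t_{0},\dots,t_{k}$. It consists of a difference constraint $\varphi$ that implies $t_{i}\leq t_{0}$ for all $i$, a \emph{head} $a(t_{0})$, a set of \emph{premises} $b(t_{i})$, and a set of \emph{tests} $b(t_{i})$ or $\nt b(t_{i})$. It has \emph{width} $w$ if $\varphi$ implies $t_{0}-t_{i}\leq w$ for all $i$. An \emph{instance} is an assignment of times that satisfies $\varphi$.

An \emph{interpretation} $N$ is a set of facts $a(t)$ with $a\in\Gamma$ and $t\geq0$. Its \emph{support} is the set of times that occur in it. An instance is \emph{active} in $N$ if all its times, including $t_{0}$, lie in the support and its tests are true in $N$. For a finite system of clauses, $N$ is \emph{stable} if it is the least set that contains the head of an instance active in $N$ whenever it contains its premises. That is, premises have to be derived, while tests only have to be true.

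Stability is preserved by shifts that keep the support nonnegative. It is also preserved by deleting all facts from some time on, since derivations of earlier facts do not involve them. This is splitting at a time.

\stmt{Lemma 1.} \emph{From a difference program and an atom $g$ one can compute, in elementary time, a system of clauses with integer constants and integer width $w\geq1$, and an atom $\at{goal}$, such that $g$ occurs in an answer set iff $\at{goal}$ occurs in a stable interpretation.}

\pf Rescale time so that all constants and all times in $J$ are integers. To \emph{forbid} a situation, we add a clause that tests for it, has the head $\at{fail}(t_{0})$, and has the further test $\nt\at{fail}(t_{0})$. A stable interpretation contains neither $\at{fail}$ nor a forbidden situation. We use atoms $a_{d}$ and $\at{pos}_{d}$ for $a\in At$ and $d\in D$, and the following clauses. Premises are written to the right of an arrow.
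\begin{enumerate}
\item The head $o(t)$ with the test $o(t)$. Two occurrences of $o$ are forbidden.
\item $\at{con}(t)\leftarrow o(t)$, and $\at{con}(t)\leftarrow\at{con}(t')$ for $0<t-t'\leq1$. We forbid $\nt\at{con}(t)$.
\item $\at{pos}_{d}(t)\leftarrow o(t-s)$ for $(s,d)\in J$, and $\at{pos}_{d}(t)\leftarrow a_{d}(t)$.
\item For each rule with head $a$ and each choice of parameter values, a clause with the constraint of the rule and the head $a_{d}(t_{0})$. Its premises are $\at{pos}_{d_{i}}(t_{i})$ and $b_{d_{i}}(t_{i})$ for $b\in B_{i}^{+}$. Its tests are $\nt b_{d_{i}}(t_{i})$ for $b\in B_{i}^{-}$. For a stationary rule $(t_{0},d)=(t_{n},d_{n})$. For an advancing rule $(t_{0},d)$ is the position produced, and we add the test $\at{pos}_{d}(t_{0})$.
\item For each $d'\in D$, the head $\at{goal}(t)$ with the premises $g_{d'}(v)$, $o(u)$ and $\at{pos}_{d}(u+s)$ for all $(s,d)\in J$, all these times being at most $t$.
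\end{enumerate}
Let $N$ be stable and contain $\at{goal}$. By 1 and 2, $o$ holds exactly at the least time of the support, which we shift to $0$. Put $M=\{(a,(t,d)):a_{d}(t)\in N\}$. By 3 and 5, $\at{pos}_{d}(t)\in N$ iff $(t,d)\in GP_{J}(M)$. The times of derived premises automatically lie in the support. Hence the active instances of 3 and 4 express exactly the closure property of Section~1, and $M$ is an answer set containing $g$.

Conversely, let $M$ be an answer set containing $g$. Take the corresponding facts $a_{d}(t)$ and $\at{pos}_{d}(t)$. Add $o(0)$, add $\at{con}$ at all their times and at all natural numbers, and add $\at{goal}$ wherever 5 derives it. The result is stable and contains $\at{goal}$.

It remains to bound the width. Let the integer $K\geq1$ bound the absolute values of the constants. Split the clauses into cases so that each constraint decides every inequality $t_{i}-t_{j}\leq c$ with integer $|c|\leq K$. In particular it decides the order of the variables. Suppose that in some clause two consecutive variables $u<v$ satisfy $v-u>K$. Its constraint is then the conjunction of $v-u>K$, a constraint on the variables up to $u$, and a constraint on the variables from $v$ on. Take new atoms $h,h'$. Replace the clause by its early part with the head $h(u)$, its late part with the further premise $h'(v)$, and
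\[
h'(t)\leftarrow h(t')\quad(K<t-t'\leq K+1),\qquad\qquad h'(t)\leftarrow h'(t')\quad(0<t-t'\leq1).
\]
In a stable interpretation of either system, 2 links every time in the support to the least one by finitely many steps of length at most $1$. So for $v$ in the support, $h'(v)$ is derived exactly when $h(u)$ is derived for some $u<v-K$. The stable interpretations of the two systems therefore correspond by deleting $h$ and $h'$. Repeating this step on the early and late parts bounds the width. \done

Fix such a system, with at most $k+1$ variables in a clause, where $k\geq1$. The \emph{shape} of an instance consists of its clause, the numbers $\lfloor t_{0}\rfloor-\lfloor t_{i}\rfloor$, and the order relations between the fractional parts of its times. As in the region construction \cite{AD}, these data determine the truth of every difference constraint with integer constants. The number $\sigma$ of shapes is finite. Put $\rho=\sigma|\Gamma|$.

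A \emph{ranking} of $N$ assigns a positive integer to each fact. A ranked interpretation is \emph{correct at} $t$ if
\begin{itemize}
\item[(i)] it contains the head of each active instance with $t_{0}=t$ whose premises it contains, and
\item[(ii)] each of its facts $a(t)$ is the head of an active instance whose premises it contains, those with time at least $\lfloor t\rfloor$ having smaller rank than $a(t)$.
\end{itemize}
Certifying stability by ranks goes back to Fages \cite{Fages}. We need boundedly many ranks, although a unit interval can contain infinitely many facts.

\stmt{Lemma 2.} \emph{$N$ is stable iff it has a ranking with values at most $\rho$ that is correct at all times.}

\pf Given such a ranking, $N$ is closed by (i). Its facts are derivable by (ii) and induction on the pair $(\lfloor t\rfloor,\text{rank})$.

Conversely, let $N$ be stable and fix an interval $[m,m+1)$ with $m\in\N$. Take the facts before $m$ as given, and derive the facts in the interval in stages $1,2,\dots$. Rank each fact by its stage, and fix an instance that derives it at that stage. This ranking is correct, and we have to bound it.

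Call a fact of rank $j$ \emph{critical} if no fact at the same time has rank $j-1$. Suppose that two critical facts with ranks $j<j'$ and times $t<t'$ have instances of the same shape. Consider the variables whose fractional part is smaller than that of $t_{0}$. In the second instance, replace their values by their values in the first. Since $t<t'$, the shape is unchanged, so we obtain an instance, and it is active. Each of its premises in $[m,m+1)$ either comes from the first instance and has rank below $j$, or has time $t'$ and, by criticality, rank below $j'-1$. Thus the second fact has rank at most $j'-1$, a contradiction.

Now take any fact, of rank $j$. At its time there is a critical fact of rank $j_{1}$ with $j-|\Gamma|<j_{1}\leq j$. If $j_{1}>1$, the instance of that fact has a premise of rank $j_{1}-1$ at an earlier time in the interval, and we repeat the step from there. This yields at least $j/|\Gamma|$ critical facts with strictly decreasing ranks and times. Their shapes are distinct, so $j\leq\sigma|\Gamma|$. \done

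We now arrange time in rows of length $w$. A \emph{ranked state} is a partial map from $\Gamma$ to $\{1,\dots,\rho\}$. Let $\Sigma$ be the set of $w$-tuples of ranked states, and let the \emph{blank} $\bot$ be the tuple of empty states. A \emph{picture of height} $T$ is a map
\[
W:[0,1)\times\{0,\dots,T\}\rightarrow\Sigma .
\]
The \emph{cell} $W(x,n)$, in \emph{column} $x$ and \emph{row} $n$, lists the ranked states at the times $nw+j+x$ for $j=0,\dots,w-1$. Put $W(x,-1)=\bot$. A cell is \emph{correct} if the resulting ranked interpretation is correct at these times, and a picture is correct if all its cells are. Blank cells are always correct. A \emph{witness} is a correct picture with $\at{goal}$ in its last row. By Lemmas 1 and 2 and splitting, $g$ occurs in an answer set iff there is a witness.

A \emph{pattern} is a word $(\alpha_{1},\beta_{1})\cdots(\alpha_{l},\beta_{l})$ over $\Sigma^{2}\setminus\{(\bot,\bot)\}$ with $1\leq l\leq k$. It \emph{occurs at level} $n$ in the columns $y_{1}<\dots<y_{l}$ if
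\[
\alpha_{j}\in\{\bot,W(y_{j},n-1)\}\quad\text{and}\quad\beta_{j}\in\{\bot,W(y_{j},n)\}\qquad(j=1,\dots,l).
\]
That is, a blank in a pattern matches anything, so erasing cells never creates an occurrence. The \emph{type} $\tau_{n}(x)$ consists of the two cells $W(x,n-1)$ and $W(x,n)$, the set of patterns that occur at level $n$ strictly to the left of $x$, and the corresponding set for the right. There are finitely many types.

\stmt{Lemma 3.} \emph{Whether the cell $(x,n)$ is correct depends only on $\tau_{n}(x)$.}

\pf An active instance with its head in this cell uses only nonblank cells of rows $n-1$ and $n$. They lie in column $x$ and in at most $k$ other columns. The cells used on either side of $x$, if there are any, form a pattern. Take a column with the same type, at any level of any picture. These patterns occur on the same sides of it. They give an instance of the same shape, with the same ranked states at corresponding times. Conditions (i) and (ii) depend only on which such instances exist and on the cell itself. \done

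Call $X\subseteq[0,1)$ \emph{sufficient at level} $n$ if, for every $x\in X$, each pattern that occurs at level $n$ on one side of $x$ also occurs on that side in columns of $X$.

\stmt{Theorem 1.} \emph{(The Splicing Theorem for Hybrid ASP). Let $W$ be a correct picture of height $T$. Let $X_{0}\supseteq\dots\supseteq X_{T}$, where $X_{n}$ is sufficient at level $n$. Suppose that $0\leq m<m+e\leq T$ and that $f:X_{m+e}\rightarrow[0,1)$ is strictly increasing, with $\tau_{m}(f(x))=\tau_{m+e}(x)$ for all $x$. Define a picture $W'$ of height $T-e$ by}
\[
W'(x,n)=W(x,n)\quad(n<m),\qquad W'(f(x),n)=W(x,n+e)\quad(n\geq m,\ x\in X_{n+e}),
\]
\emph{all other cells being blank. Then $W'$ is correct.}

\medskip
That is, we split $W$ twice, discard the middle, thin out the top, and attach it to the bottom along $f$.

\pf The rows below $m$ keep their types. Let $n\geq m$ and $x\in X_{n+e}$. By Lemma~3 it suffices to show that the type of $f(x)$ at level $n$ of $W'$ is $\tau_{n+e}(x)$.

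For every $y\in X_{n+e}$, the two cells of $f(y)$ at level $n$ of $W'$ equal those of $y$ at level $n+e$ of $W$. For $n>m$ this holds because $X_{n+e}\subseteq X_{n+e-1}$, and for $n=m$ because $f$ preserves types. By sufficiency, every pattern recorded in $\tau_{n+e}(x)$ therefore occurs in $W'$ on the same side of $f(x)$.

Conversely, take an occurrence of a pattern at level $n$ of $W'$ on one side of $f(x)$. If $n>m$, each of its columns has a nonblank cell in row $n-1$ or $n$, and so lies in the range of $f$. Then $f^{-1}$ gives an occurrence at level $n+e$ of $W$ on the same side of $x$. If $n=m$, rows $m-1$ and $m$ of $W'$ arise from the same rows of $W$ by erasing cells. So the pattern is recorded, on the same side, in $\tau_{m}(f(x))=\tau_{m+e}(x)$. \done

\section{An Application: Deciding Difference Programs}

Sufficient sets may have to be infinite, because a pattern need not have a leftmost occurrence. Nevertheless they can be described by short finite words. Let $\Lambda$ be the set of pairs consisting of one of the order types $1,\omega,\omega^{\ast}$ and a set of types. Let $c=2k\pi+1$, where $\pi$ is the number of patterns.

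\stmt{Lemma 4.} \emph{For each witness of height $T$ there are sets $X_{0}\supseteq\dots\supseteq X_{T}$ and words $v_{0},\dots,v_{T}$ over $\Lambda$ such that}
\begin{itemize}
\item \emph{$X_{n}$ is sufficient at level $n$, and some column in $X_{T}$ has $\at{goal}$ in row $T$;}
\item \emph{$|v_{n}|\leq c(T-n+1)$;}
\item \emph{if $v_{n}$ is a scattered subword of $v_{m}$, then there is a strictly increasing $f:X_{n}\rightarrow X_{m}$ with $\tau_{m}(f(x))=\tau_{n}(x)$ for all $x$.}
\end{itemize}

\pf For each level and each pattern occurring at that level, choose two infinite sequences of occurrences, repetitions allowed. In the first, the last column tends to its infimum over all occurrences. In the second, the first column tends to its supremum. If the pattern occurs to the left of any column $x$, then almost all terms of the first sequence lie to the left of $x$. The same holds on the right for the second sequence. This property survives passing to subsequences.

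A sequence of occurrences consists of at most $k$ sequences of columns, which we call \emph{threads}. Add to level $T$ a constant thread at a column with $\at{goal}$ in row $T$. Each level now has at most $c$ threads. Pass to a common subsequence on which every thread is constant or strictly monotone, and each of $\tau_{0},\dots,\tau_{T}$ is constant along every thread. Each thread has a limit in $[0,1]$. Drop finitely many terms so that threads with different limits lie in disjoint intervals around those limits. Let $X_{n}$ be the union of the threads of the levels $n,\dots,T$. The first claim follows.

Group the threads of $X_{n}$ by their limit and by whether they are increasing, constant or decreasing. The union of each group is a convex subset of $X_{n}$, of order type $\omega$, $1$ or $\omega^{\ast}$. In the infinite cases, every value of $\tau_{n}$ that occurs in it occurs infinitely often. Let $v_{n}$ list, from left to right, the order type and the set of values of $\tau_{n}$ of each group. This gives the second claim. A group embeds into any group with the same letter, preserving order and types: map its elements one at a time, each to the next element of the right type. The third claim follows. \done

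For lower bounds we need a convenient way to write programs. A \emph{trace} is a set $X\subseteq\R_{\geq0}$ containing $0$, whose elements carry subsets of a finite set of \emph{labels}. A \emph{description} $\theta(t_{0},\dots,t_{k})$ is a Boolean combination of statements ``$t_{i}$ carries $a$'' and of formulas of $\mathfrak{R}$ that may also use the constant $0$. A \emph{prohibition} says that no tuple from $X$ satisfies $\theta$. A \emph{demand} says that for each $t_{0}\in X$ with a given label there are $t_{1},\dots,t_{k}\in X$, all at most $t_{0}$, that satisfy $\theta$.

\stmt{Lemma 5.} \emph{From finitely many prohibitions and demands one can compute, in elementary time, an $R$-program with $|D|=1$ whose answer sets correspond to the traces that satisfy them, the labels being atoms. If the descriptions use only difference constraints, it is a difference program.}

\pf Identify positions with times, and let $J=\{0\}$. There is one advancing rule, with the head $\at{live}$, one empty block, and $A(t)=(t,\infty)$. It allows $GP_{J}(M)$ to be any set $X$ containing $0$. The stationary rule $\at{origin}\ifr\nt\at{live}$ marks $0$. The rules $a\ifr\nt\bar{a}$ and $\bar{a}\ifr\nt a$ choose the labels.

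In a description $\theta$, replace the constant $0$ by a variable at which $\at{origin}$ holds. Distinguish cases by the order of the variables and by their labels, and merge equal variables. For a demand, keep only the cases in which $t_{0}$ is latest. Each case becomes a stationary rule that derives a new atom $h_{\theta}$ at the latest variable. Finally add $\at{fail}\ifr h_{\theta},\nt\at{fail}$ for a prohibition, and $\at{fail}\ifr a,\nt h_{\theta},\nt\at{fail}$ for a demand on the label $a$. \done

\noindent\textbf{Theorem 2.} \emph{Brave reasoning for difference programs is decidable and $\HAck$-complete.}

\pf Take a witness of least height $T$ and apply Lemma~4. If $v_{n}$ were a scattered subword of $v_{m}$ for some $m<n$, Theorem~1 would give a witness of smaller height. So $v_{T},v_{T-1},\dots,v_{0}$ is bad, and (F1) gives
\[
T<F_{\omega^{\omega}}\bigl(q(|\Lambda|+c)\bigr).
\]
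Here $|\Lambda|$ and $c$ are elementary in the size of the program.

For a fixed $T$, the nonblank columns of a picture form a linear order labelled by $\Sigma^{T+1}$. Being a witness is a first-order property of this order, obtained by listing the shapes in (i) and (ii). A satisfiable sentence has a countable model, and every countable linear order embeds into $[0,1)$. Hence (F3) decides whether a witness of height $T$ exists. Trying all $T$ below the bound places the problem in $\HAck$.

For hardness take a lossy channel system with initial state $q_{0}$ and target state $q_{f}\neq q_{0}$. The labels are its transitions, its letters, and $\at{new}$, $\at{read}$, $g$. Each time carries at most one transition and at most one letter. We impose the following prohibitions and demands.
\begin{enumerate}
\item If $t$ carries a transition out of $q$, then $t=1$ and $q=q_{0}$, or $t-1$ carries a transition into $q$.
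\item If $t$ carries a letter $a$ but not $\at{new}$, then $t-1$ carries $a$ but not $\at{read}$.
\item If $t$ carries a transition and $u\in(t-1,t)$ carries $\at{new}$, then the transition appends a letter, $u$ carries that letter, and no letter occurs in $(u,t)$.
\item If $t$ carries a transition and $u\in(t-1,t)$ carries $\at{read}$, then no letter occurs in $(t-1,u)$.
\item If $t$ carries a transition that reads $a$, then some $u\in(t-1,t)$ carries $a$ and $\at{read}$.
\item If $t$ carries $g$, then it carries a transition into $q_{f}$.
\end{enumerate}
By 1, the transitions occupy an initial segment of $1,2,\dots$ and form a path from $q_{0}$. Let $w_{n}$ be the sequence of letters in $(n-1,n)$ that are not marked $\at{read}$, so $w_{0}$ is empty. By 2--5 and induction, $w_{n}$ is a finite word that arises from $w_{n-1}$ by the $n$th transition and by losses. Conversely, a run to $q_{f}$ gives a finite trace: copy the surviving letters one unit forward, then mark the first as read or add a new one after the last. So $g$ occurs in a trace iff $q_{f}$ is reachable. Lemma~5 and (F2) complete the proof. \done

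The same arguments show how far the restriction to times $k\cdot\Delta t$ can be justified.

\stmt{Theorem 3.} \emph{(Choosing the time step).}
\begin{itemize}
\item[(a)] \emph{If an atom occurs in a finite answer set of a difference program, then it occurs in one whose times are $k\cdot\Delta t$ with $\Delta t=1/L$, where the integers $k$ and $L$ are bounded by a computable function of the size of the program.}
\item[(b)] \emph{No multiply recursive function can serve as the bound on $L$.}
\item[(c)] \emph{There is a difference program with an atom that occurs in an answer set, but in none whose times are well-ordered.}
\end{itemize}

\pf (a) In Lemma~1, finite answer sets correspond to witnesses with finitely many nonblank cells. Splicing preserves this property, so the bound on the least height $T$ still holds. All threads in Lemma~4 can now be taken constant. Erasing the columns outside $X_{0}$ preserves the types of the remaining ones, since $X_{0}$ contains all threads. At most $c(T+1)$ columns remain. Move them, in order, to multiples of $1/(c(T+1))$, and undo the shift and the rescaling of Lemma~1.

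(b) For a given $L$, the existence of a witness whose nonblank columns are multiples of $1/L$ is a reachability problem in the finite graph of possible rows. It is decidable in time elementary in $L$ and the size of the program. The positive instances of the reduction in Theorem~2 have finite answer sets containing $g$. A multiply recursive bound on $L$ would thus contradict (F2).

(c) Demand that each time labelled $g$ be preceded by another such time. The trace $\{0\}\cup\{1/n:n\geq1\}$, with $g$ at its positive times, satisfies the demand. No well-ordered trace containing $g$ does. \done

\section{The Dichotomy Theorem for Hybrid ASP}

Fix a shift-invariant relation $R$. \emph{Definable} means first-order definable in $\mathfrak{R}$, without parameters unless they are mentioned. Shifts are automorphisms of $\mathfrak{R}$, so every definable relation is shift-invariant. We isolate two ways in which $R$ can make counting reliable.

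\begin{itemize}
\item[(A)] There are an integer $K$ and a definable relation $\theta(u,v,y_{1},\dots,y_{m})$ such that for every $n$ there are finite \emph{data sets} $A_{0},\dots,A_{m}\subseteq(0,K)$ for which
\[
E=\{(u,v)\in A_{0}^{2}\;:\;\exists y_{1}\in A_{1}\cdots\exists y_{m}\in A_{m}\ \theta(u,v,y_{1},\dots,y_{m})\}
\]
is a partial injection that contains a directed path through $n$ distinct points.
\item[(B)] There are a rational $K>0$ and an infinite set $C\subseteq[0,\infty)$ containing $0$, whose elements are at least $K$ apart, such that the relation $y-x\in C$ is definable.
\end{itemize}
In (A), losing data can destroy an edge of the path but cannot create one. In (B), data stored near time $0$ can be consulted arbitrarily late. By shift-invariance, any fixed bounded interval can replace $(0,K)$ in (A). Parameters from that interval can be supplied as one-element data sets.

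\stmt{Lemma 6.} \emph{If (A) or (B) holds, then brave reasoning for $R$-programs is undecidable.}

\pf We reduce from state reachability for two-counter machines started with empty counters \cite{Minsky}. A transition increments a counter, decrements a positive counter, or checks that a counter is zero.

In case (A) put $C=K\N$. In both cases list $C$ as $0=b_{0}<b_{1}<\cdots$. \emph{Round} $n$ is the interval $(b_{n},b_{n}+K)$, and the \emph{offset} of a time $t$ in it is $t-b_{n}$. Let $\at{next}(b,b')$ mean $b'=b+K$ in case (A). In case (B) let it mean that $b,b'$ are consecutive in $C$. Descriptions can compare offsets in consecutive rounds. In case (A) we add $K$, and in case (B) the offset of $t$ is the unique $z\in(0,K)$ with $t-z\in C$.

The labels are the states of the machine, the \emph{registers} $r_{0},r_{1},r_{2}$, and data labels introduced below. The state belonging to round $n$ is written at $b_{n+1}$. We prohibit two states at one time. We also prohibit two occurrences of a register in $(b,b+K)$ when $\at{next}(b,b')$ holds and $b'$ carries a state. A time $b''$ carrying a state $q$ demands one of the following.
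\begin{enumerate}
\item $b''=b_{1}$, the state $q$ is initial, and some time in round $0$ carries all three registers.
\item There are $b,b'$ with $\at{next}(b,b')$ and $\at{next}(b',b'')$, a state $q'$ at $b'$, and a transition from $q'$ to $q$. Each $r_{j}$ occurs in the rounds starting at $b$ and $b'$, with offsets $u_{j}$ and $v_{j}$. We have $v_{j}=u_{j}$ unless the transition changes counter $j$. For the counter $l\in\{1,2\}$ concerned,
\[
\begin{array}{ll}
u_{l}=u_{0} & \text{for a zero test,}\\
\at{step}(u_{l},v_{l})\text{ and }v_{l}\neq u_{0} & \text{for an increment,}\\
\at{step}(v_{l},u_{l})\text{ and }u_{l}\neq u_{0} & \text{for a decrement.}
\end{array}
\]
\end{enumerate}
Thus states occur on an initial segment of $b_{1},b_{2},\dots$. It remains to define $\at{step}$.

In case (A) the data labels are $A_{0},\dots,A_{m}$. A time $t>K$ with a data label demands the same label at $t-K$. Let $E$ be computed from the labels in round $0$. We prohibit two distinct edges of $E$ with a common source or a common target. The condition $\at{step}(u,v)$ says that the times with offsets $u,v$ in the round starting at $b'$ form an edge, as computed from the labels in that round. It is existential, so it can be part of the demand. Each round holds a translate of part of the data of round $0$. By shift-invariance, $\at{step}(u,v)$ implies $(u,v)\in E$.

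In case (B) there is one data label $A_{0}$. The condition $\at{step}(u,v)$ says that $u<v$ and that the times $u,v$ of round $0$ carry $A_{0}$. We prohibit a time labelled $A_{0}$ strictly between the offsets of a register in consecutive rounds. Let $E$ be the immediate successor relation on the times labelled $A_{0}$ in round $0$. Again every step that is used belongs to $E$.

In both cases $E$ is a partial injection, and the offset $u_{0}$ never changes. Say that $r_{l}$ \emph{represents} $n$ if its offset is $E^{n}(u_{0})$ and none of $E(u_{0}),\dots,E^{n}(u_{0})$ equals $u_{0}$. Then $u_{l}=u_{0}$ iff $n=0$. An increment leads to a representation of $n+1$. By injectivity, a decrement leads to one of $n-1$. So every trace follows a run of the machine.

Conversely, a finite run gives a trace. Choose data with a path longer than all counter values in the run, copy the data into every round used in case (A), and move the registers along the path. In case (B) any sufficiently large finite subset of $(0,K)$ serves as data. Lemma~5 completes the reduction. \done

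The next lemma is what allows $R$ to be arbitrary.

\stmt{Lemma 7.} \emph{If a set $Y\subseteq\R$ definable with parameters has infinitely many boundary points in a bounded interval, then (A) holds.}

\pf Let $Y=\{x:\varphi(x;a_{1},\dots,a_{r})\}$. Then $Y+s$ is defined by $\varphi(x;a_{1}+s,\dots,a_{r}+s)$.

\emph{Step 1: many translates.} We claim that for all $m$ and $N$ there are disjoint intervals $I_{1}<\dots<I_{N}$ within a fixed bounded interval, and numbers $s_{1}<\dots<s_{m}$ in $(-1,1)$, such that for each $i$ the $m$ sets $(Y+s_{j})\cap I_{i}$ are distinct.

Take disjoint open intervals $I_{i}$ of a common radius $\eta<1$, centred at $N$ of the boundary points. Choose $x_{i}\in Y$ and $y_{i}\notin Y$ within $\eta/(10N)$ of the centre of $I_{i}$. Let $L>Nm^{2}$ be an integer. Choose $l_{ij}\in\{1,\dots,L\}$ independently and uniformly at random, and put
\[
s_{j}=\sum_{i=1}^{N}l_{ij}\,\frac{y_{i}-x_{i}}{L!},\qquad\text{so that }|s_{j}|\leq\eta/5 .
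\]
Fix $i$ and $j\neq j'$, and fix all the random choices except $l_{ij}$. Suppose that two values of $l_{ij}$ both make $Y+s_{j}$ agree with $Y+s_{j'}$ on $I_{i}$. The two resulting values of $s_{j}$ differ by some $\delta\neq0$ of which $y_{i}-x_{i}$ is an integer multiple. For all $z$ between $x_{i}$ and $y_{i}$ we then have $z\in Y$ iff $z-\delta\in Y$. Moving from $x_{i}$ to $y_{i}$ in steps of length $|\delta|$ gives a contradiction. So agreement on $I_{i}$ has probability at most $1/L$. As $L>Nm^{2}$, some choice avoids all agreements. Renumbering the $s_{j}$ proves the claim.

\emph{Step 2: a homogeneous array.} For $j<j'$ choose $c_{i,j,j'}\in I_{i}$ in exactly one of $Y+s_{j}$ and $Y+s_{j'}$. For each $i$ consider the table of truth values
\[
(j,j',v_{1},\dots,v_{r})\;\longmapsto\;\varphi(c_{i,j,j'};\,a_{1}+s_{v_{1}},\dots,a_{r}+s_{v_{r}}).
\]
Given $n\geq r+2$, take $m$ large and then $N$ large. By the pigeonhole principle, $n$ values of $i$ have the same table. By Ramsey's Theorem, there are $n+2$ indices on which this table depends only on the order relations between its arguments. Renumber these values of $i$ as $1,\dots,n$ and these indices as $0,\dots,n+1$.

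For $v_{1}=\dots=v_{r}=v$, the entries with $v=j$ and with $v=j'$ differ. So one of them differs from the entry with $j<v<j'$. If the first does, put $c_{ij}=c_{i,j,n+1}$, and otherwise put $c_{ij}=c_{i,0,j}$. For indices in $\{1,\dots,n\}$ we obtain
\[
\varphi(c_{ij};\,a_{1}+s_{v_{1}},\dots,a_{r}+s_{v_{r}})=p(j;v_{1},\dots,v_{r}),\qquad c_{ij}\in I_{i}.
\]
Here $p$ depends only on the order relations between its arguments, and it is not independent of $j$. There are finitely many such functions $p$, so one of them works for arbitrarily large $n$. Fix it and regard it as a function on $\Q^{r+1}$. Any finite set of rationals can then serve as the set of indices $j,v_{l}$, with $s_{v}$ increasing in $v$.

\emph{Step 3: a second order.} Call $v$ a \emph{break} of $(v_{1},\dots,v_{r})$ if $j\mapsto p(j;v_{1},\dots,v_{r})$ is constant on no neighbourhood of $v$. Some tuple has a break, and a break is always one of the $v_{l}$. Choose a tuple and a break $v$ for which $Q=\{l:v_{l}=v\}$ has least size.

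Given $n$, move the coordinates smaller than $v$ below $1$ and those larger than $v$ above $n$, preserving their order, and keep them fixed. Let $j$ and the coordinates in $Q$ range over $\{1,\dots,n\}$. If the coordinates in $Q$ are not all equal, then by minimality there is no break in $[1,n]$, so $p$ does not depend on $j$. If they all equal $u$, then $p$ takes values $p_{-},p_{0},p_{+}$ according as $j<u$, $j=u$, $j>u$. These three values do not depend on $n$ or $u$, and they are not all equal.

For $l=1,\dots,r$ let $A_{l}$ be the set of numbers $a_{l}+s_{v_{l}}$ with $v_{l}$ in the range just described. Let $\bar{y},\bar{y}'$ range over $A_{1}\times\dots\times A_{r}$, and fix $l_{0}\in Q$. If $p_{-}\neq p_{+}$, define
\[
x\prec x'\iff\exists\bar{y}\ \bigl[\varphi(x;\bar{y})=p_{-}\text{ and }\varphi(x';\bar{y})=p_{+}\bigr].
\]
If $p_{-}=p_{+}\neq p_{0}$, define
\[
x\prec x'\iff\exists\bar{y}\,\exists\bar{y}'\ \bigl[\varphi(x;\bar{y})=\varphi(x';\bar{y}')=p_{0},\ \ \varphi(x';\bar{y})=\varphi(x;\bar{y}')=p_{-},\ \ y_{l_{0}}<y'_{l_{0}}\bigr].
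\]
A tuple that distinguishes $c_{ij}$ from $c_{i'j'}$ must use the same index $u$ in all coordinates of $Q$. It follows in both cases that $c_{ij}\prec c_{i'j'}$ iff $j<j'$.

\emph{Step 4: a path.} For a permutation $\kappa$ of $\{1,\dots,n\}$ let $A_{0}=\{c_{i,\kappa(i)}:1\leq i\leq n\}$. On this set $<$ follows $i$ and $\prec$ follows $\kappa(i)$. So we can realize any pair of linear orders on $n$ points. Arrange that $A_{0}=\{z_{1},\dots,z_{n}\}$, where $<$ orders the $z_{i}$ by the numbers $i+(-1)^{i}$ and $\prec$ orders them by the numbers $i-(-1)^{i}$. The two orders disagree on $z_{i},z_{j}$ exactly when $|i-j|=1$. Add three data sets that record $i$ modulo $3$. The relation $\{(z_{i},z_{i+1}):i<n\}$ is then obtained from $<$, $\prec$ and membership in these sets by conjunction and disjunction. Moving the quantifiers to the front, and repeating data sets where needed, puts it in the form required by (A). The formula does not depend on $n$, and all data lie in a fixed bounded interval. \done

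\noindent\textbf{Theorem 4.} \emph{(The Dichotomy Theorem for Hybrid ASP). Let $R$ be any shift-invariant relation on $\R$. If $R$ is a difference constraint, then brave reasoning for $R$-programs is decidable and $\HAck$-complete. Otherwise it is undecidable, already for $|D|=1$.}

\pf If $R$ is a difference constraint, Fourier--Motzkin elimination turns $R$-programs into difference programs in primitive recursive time, and Theorem~2 applies. By Lemma~6 it remains to assume that (A) and (B) both fail, and to show that every definable relation is a difference constraint.

By Lemma~7, every subset of $\R$ definable with parameters has a locally finite boundary. The failure of (A) has two further consequences.

(a) \emph{If $y=x+c$ is definable, then $c$ is rational.} Otherwise we may assume that $c$ is irrational and $0<c<1$. The relation ``$v=u+c$ or $v=u+c-1$'' is a partial injection on $(0,1)$. The fractional parts of $c,2c,\dots,nc$ form a path, which gives (A).

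(b) \emph{No function $F$ definable with parameters is continuous on an open rectangle and, in each of its two variables, strictly increasing throughout or strictly decreasing throughout.} Suppose that $F$ is such a function. We may assume that the rectangle is bounded and, by symmetry, that $F$ increases in the second variable. Fix $x$ in the first side of the rectangle and $w_{0}<\dots<w_{n}$ in the second. Choose $x'$ with $F(x',\cdot)<F(x,\cdot)$, so close to $x$ that $F(x,w_{i})<F(x',w_{i+1})$ for all $i<n$. The relation $F(x,u)=F(x',v)$ is a partial injection. By the Intermediate Value Theorem it maps each $u\in[w_{0},w_{i}]$, for $i<n$, to some $v\in(u,w_{i+1})$. It thus has a path of length $n$ from $w_{0}$. With $x$, $x'$ and the parameters of $F$ as one-element data sets, this gives (A).

We now use induction on the arity $k$ of a definable relation $X$. For $k=1$, shift-invariance leaves only $\emptyset$ and $\R$.

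For $k=2$, $X$ has the form $y-x\in Y$. The set $Y$ is definable from the parameter $0$, so its boundary $\partial Y$ is locally finite. The relation $y-x\in\partial Y$ is definable. Each $c\in\partial Y$ can be isolated by a rational interval, so $c$ is rational by (a). Suppose that $\partial Y$ is infinite. Replacing $Y$ by $-Y$ if necessary, we may assume that $C=\{0\}\cup(\partial Y\cap(0,\infty))$ is infinite. The relation $y-x\in C-C$ is defined by $\exists z\,(z-x\in C\wedge z-y\in C)$. The set $C-C$ is countable, so it is contained in its own boundary and is locally finite. Hence the distances between elements of $C$ have a positive lower bound, and (B) holds. This contradiction shows that $\partial Y$ is a finite set of rationals, so $X$ is a difference constraint.

Let $k\geq3$ and let $Z=\partial X$, which is definable. For $i\neq j$ call a point of $Z$ \emph{$(i,j)$-rigid} if it lies in an open box $V$ such that, on $Z\cap V$, the coordinate $t_{i}$ determines $t_{j}$. This is a first-order property. We claim that the points that are rigid for some pair are dense in $Z$.

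On any bounded open interval, the relations definable with parameters induce an o-minimal structure, because its definable subsets have finite boundary. We use the following standard facts about such structures \cite[Chapters 3 and 4]{vdD}.
\begin{itemize}
\item The boundary of a definable set has empty interior.
\item A definable set is a finite disjoint union of cells. A cell of dimension $d$ is the graph of a continuous definable map on an open set in $d$ of the coordinates. The closure of a cell adds only a set of smaller dimension.
\item A definable function of one variable is locally constant or strictly monotone outside a finite set.
\end{itemize}
Take a bounded open box that meets $Z$, decompose the intersection into cells, and choose a cell of largest dimension $d$. Then $d<k$, and a nonempty relatively open part of this cell avoids the closures of the other cells. There $Z$ is the graph of a continuous map on an open set in $d$ coordinates. Let $t_{j}=F(\dots)$ be one component of this map. For each variable, consider the three definable sets on which $F$ is locally constant, increasing or decreasing in that variable. They omit only finitely many points of each line in that direction, so one of them contains a box. Shrinking once for each variable, we get a box on which $F$ is constant, strictly increasing or strictly decreasing in each variable. By (b), $F$ depends there on at most one variable. The points of the cell above this box are therefore $(i,j)$-rigid for some $i$. If $d=0$, the cell is an isolated point of $Z$ and is rigid as well. This proves the claim.

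Let $C_{ij}$ be the set of values of $t_{j}-t_{i}$ at $(i,j)$-rigid points. It is countable. Indeed, the box $V$ can be taken rational, a small shift within $Z\cap V$ makes $t_{i}$ rational without changing $t_{j}-t_{i}$, and $V$ and $t_{i}$ then determine $t_{j}$. The relation $y-x\in C_{ij}$ is a projection of the set of $(i,j)$-rigid points, so it is definable. By the case $k=2$, $C_{ij}$ is a finite set of rationals. By density, $Z$ lies in finitely many hyperplanes $t_{j}=t_{i}+c$ with $c\in\Q$.

These hyperplanes cut $\R^{k}$ into finitely many open convex regions, each given by a difference constraint. A region is connected and avoids $\partial X$, so it is contained in $X$ or disjoint from $X$. On each hyperplane, $X$ is given by a definable relation in $k-1$ variables, which is a difference constraint by induction. Hence $X$ is a difference constraint. \done

For example, each of the relations $y-x=\sqrt{2}$, $\;z-y=y-x$ and $y-x\in\mathbb{Z}$ makes brave reasoning undecidable. In all three cases the first-order theory of $\mathfrak{R}$ is decidable, so undecidability is not inherited from the outside source. Finally, the assumption that $D$ is finite cannot be dropped.

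\stmt{Theorem 5.} \emph{Let $D$ be infinite and $J=\{(0,d_{0})\}$. Brave reasoning is undecidable for finite programs whose relations are Boolean combinations of difference constraints and equalities between parameter values.}

\pf Modify Lemma~5 as follows. Use the rule $\at{origin}\ifr\nt\at{live},\nt\at{name}$ and two advancing rules with the body $\at{origin}$. The first offers all later positions with the same parameter value and derives $\at{live}$. The second offers all later positions with a different value and derives $\at{name}$. The positions without $\at{name}$ form the trace, and we call the others \emph{names}. The translation in Lemma~5 also applies to demands on names and to descriptions that mention names, provided that the time of each name differs from the times of the other variables.

Now follow case (A) of Lemma~6 with $K=3$ and the single data label $A_{0}$. Registers and $A_{0}$ are confined to offsets in $(0,1)$. For $u,v\in A_{0}$ in one round, let $(u,v)$ be an edge if $(u+1,d)$ and $(v+2,d)$ are names for some $d$. A name $(t,d)$ with $t>3$ demands the name $(t-3,d)$. In place of the prohibition on pairs of edges, prohibit an edge $(u,v)$ in round $0$ with $u\geq v$ or with an element of $A_{0}$ strictly between $u$ and $v$. Then $E$ is a partial injection, and the proviso on times is met. Using a different $d$ for each edge gives paths of any length. The rest of the proof is unchanged. \done

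\section{Conclusion}

Splitting cuts an answer set at a moment of time. The Splicing Theorem gives a condition under which the pieces from two such cuts can be joined. For finite programs with finitely many parameter values and a finite rational initial condition, it makes brave reasoning with difference constraints decidable in real time. The Dichotomy Theorem shows that no other shift-invariant relation can be added when constraints are closed under first-order definitions. We have not classified sources that depend on absolute time or that may be used only without quantifiers, and we have not treated properties that require time to diverge.

\end{document}
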